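# Progressive explicit formulae for multiple and clustered roots with an optimal number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The progressive formulae of Wang, Qian and Chen have order 2 per evaluation, or 3 with first derivatives, at a unique simple root of a polynomial. This paper reaches the same orders with no assumption on multiplicity or separation. The function is real analytic, and two bounds are known: a bound $k$ on the number of its zeros in a complex neighbourhood of the interval, and a bound on its zero-free factor. An evaluation returns the derivatives of order less than $m$ at a real point, and arithmetic is exact. Let $L=\lceil\log_{m+1}\log_2(1/\varepsilon)\rceil$. A sign change is enclosed to accuracy $\varepsilon$ with $L+O(1)$ evaluations, uniformly over the class. All roots are located with one evaluation per cluster on each of $L$ scales, plus $O(1)$. For every pattern of real zeros inside the interval, no deterministic method saves more than $O(\log L)$ of these evaluations. The optimal deterministic worst-case cost of locating all roots is $kL-(k-1)\log_{m+1}L+O(1)$.

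**MR Subject Classification:** 65H05, 65Y20.

**Keywords:** root-finding, progressive formula, multiple root, cluster of zeros, convergence order, lower bound.

## §1 Introduction

Intersection and collision problems in geometric computing lead to equations $f(t)=0$ on an interval. A tangential contact gives a multiple root, and a nearly tangential contact gives a cluster of zeros. A solver does not know in advance which case it faces.

Simple roots are well understood. Interpolation with memory, using the derivatives of order less than $m$, gives orders that tend to $m+1$ [4, 11, 13], and Brent, Winograd and Wolfe [3] proved that $m+1$ cannot be exceeded. Bounds for methods without memory were recently proved in [5, 7]. A root of known multiplicity $\mu$ can be treated through $f^{1/\mu}$, and one of unknown multiplicity through $f/f'$ [13] or a derivative-free analogue [10]. These results concern the limit at one fixed root, and their constants deteriorate as distinct roots approach each other. Clusters are handled in [9] by Schröder's iteration with estimates on higher derivatives, and in [1, 12] by Newton steps combined with subdivision for polynomials given by their coefficients. These works do not determine the least number of evaluations.

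The starting point of this paper is the reparameterization-based method (RBM) of Wang, Qian and Chen [14], which continues [6]. Their Corollaries 1 and 2 give order 2 without derivatives and order 3 with first derivatives, for a polynomial with a unique simple root in the interval. (Corollary 1 prints the exponent 3, but its proof gives 2.) They leave open the simultaneous treatment of several roots and the choice of initial values.

This paper presents a different progressive method that addresses both questions for analytic functions with known bounds. It needs no initial value and has order $m+1$ at every root, whatever its multiplicity (Corollary 1). The main point is uniformity: however the zeros cluster, enclosing one sign change costs only a bounded number of evaluations more than the optimum for a simple root (Theorem 2). The cost of finding all roots is bounded in terms of the pattern of the zeros (Theorem 1), with a nearly matching lower bound (Theorem 3). The worst-case cost is determined up to an additive constant (Theorem 4).

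Several ingredients are borrowed. The basic formula is Larkin's quotient of divided differences [11], applied to $|f|^{1/\mu}$. The inclusion argument in Lemma 3 is classical [2]. Trying a fast step and falling back on a safe one follows [1, 12], and perturbing $f$ while preserving earlier data follows [3].

## §2 The progressive method for multiple and clustered roots

### 2.1 Preliminary theory

Fix $a<b$, $\sigma>0$, $M>1$ and integers $k,m\ge1$. Let $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[a,b])<\sigma\}$. The class $\mathcal F$ consists of the functions
$$f=Pg,\qquad M^{-1}\le |g|\le M\ \text{ on }\Omega,$$
where $P$ is a real monic polynomial of degree at most $k$ with zeros in $\Omega$, and $g$ is holomorphic on $\Omega$ and real on the real axis. Every real analytic $f\not\equiv0$ on $[a,b]$ belongs to such a class. A *zero* means a zero in $\Omega$, counted with multiplicity, and a *root* means a zero in $[a,b]$.

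An *evaluation* returns $f(t),\dots,f^{(m-1)}(t)$ at a real node $t\in\Omega$. Only evaluations are counted. The parameters $a,b,\sigma,M,k,m$ are known to the method. Unless stated otherwise, the constants $C$ and those in $O(\cdot)$ depend on these parameters alone.

For $0<\varepsilon<1/2$ put
$$p=m+1,\qquad r_j=2^{-p^j},\qquad L=\lceil\log_p\log_2(1/\varepsilon)\rceil,$$
so that $r_L\le\varepsilon<r_{L-1}$. We call $j$ the *level* of the radius $r_j$. Let $\kappa_j\le k$ be the number of connected components of the set of points of $[a,b]$ within $r_j$ of a zero. It counts the clusters visible at level $j$. Define
$$T_f(\varepsilon)=\sum_{j=0}^{L}\kappa_j. \tag{1}$$

An *$\varepsilon$-answer* is a set $X\subset[a,b]$ of at most $k$ points such that every root is within $\varepsilon$ of $X$ and every point of $X$ is within $\varepsilon$ of a zero. Complex zeros are admitted in the second condition because an arbitrarily small change of $f$ can turn a double root into a conjugate pair.

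We use Hermite's formulae [8]. Let $u$ be holomorphic on the closure of a bounded domain $U$ with piecewise smooth boundary. Let $w$ be the monic polynomial of a list of nodes in $U$, and let $Q$ be the interpolating polynomial of $u$ at these nodes. The divided difference over all nodes, and the error at $z\in U$, are
$$u[\,\cdot\,]=\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{u(y)}{w(y)}\,dy,\qquad u(z)-Q(z)=\frac{w(z)}{2\pi\mathrm i}\oint_{\partial U}\frac{u(y)\,dy}{w(y)(y-z)}. \tag{2}$$

**Lemma 1.** Let $f\in\mathcal F$, $0<\tau\le1$, and let $Q$ be holomorphic on $\Omega$. Suppose that the closed $\tau$-neighbourhood of a set $V$ lies in $\Omega$, and that on it
$$|f-Q|<M^{-1}(\tau/3k)^k. \tag{3}$$
Then the zeros of $Q$ in $V$ can be paired one-to-one with zeros of $f$, with partners less than $\tau$ apart. Every zero of $f$ whose closed $\tau$-disc lies in $V$ is a partner.

**Proof.** Let $W$ be the union of the open discs of radius $\tau/3k$ about the zeros of $f$. Its components have diameter at most $2\tau/3$. Outside $W$ we have $|f|\ge M^{-1}(\tau/3k)^k$, so the zeros of $Q$ in $V$ lie in $W$. By Rouché's theorem, $f$ and $Q$ have equally many zeros in each component that meets $V$. Pair them inside each component. ∎

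We fix a level $l_0$, depending only on the parameters, so large that the finitely many smallness conditions below hold for all radii at most $r_{l_0}$. Covers and cells, defined below, always have level at least $l_0$.

### 2.2 The idea and the formula for one cluster

A *cell of level $i$* is a pair $(c,\mu)$ with $c\in[a,b]$ and $\mu\ge1$, such that the disc $|z-c|\le r_i$ contains exactly $\mu$ zeros, all within $r_{i+3}/2$ of $c$.

The idea is to treat these zeros as one root of multiplicity $\mu$, so that $\psi=|f|^{-1/\mu}$ has a simple pole there. Each node is placed slightly to the right of the current estimate, which fixes the branch of $\psi$.

Put
$$R=r_i,\qquad s_n=R^{p^n+2}=R^2r_{i+n},\qquad \Gamma=3^kM^2,$$
and note that $s_{n+1}\le Rs_n$. The nodes are $t_n=c_n+s_n$, where $c_0=c_1=c_2=c$. For $n\ge2$, let $d_1,\dots,d_N$, with $N=m(n+1)$, be the Newton coefficients of the polynomial that interpolates $\psi$ at $t_0,\dots,t_n$, each taken $m$ times and in this order. Then
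$$c_{n+1}=\text{the point of }[a,b]\text{ nearest to }\ t_n+\frac{d_{N-1}}{d_N}. \tag{4}$$

Step $n$ computes $c_n$, checks the first condition below if $n\ge1$, and then evaluates at $t_n$. It is *accepted* if $c_n$ is defined and
$$|c_n-c_{n-1}|\le \frac{s_{n-1}}2,\qquad 0<|f(t_n)|\le3^k\Gamma\Big(\frac{s_n}{s_0}\Big)^{\mu}|f(t_0)|. \tag{5}$$

Write $f=P_cG$, where $P_c$ is the monic polynomial with the zeros of the cell. The other zeros are farther than $R$ from $c$. Hence
$$|G(z)/G(z')|\le\Gamma\quad\text{for } z,z'\in\Delta=\{z:|z-c|\le R/2\}. \tag{6}$$

The first of the next two lemmas shows that the steps succeed while the cluster is small. The second shows that success proves the cluster to be small.

**Lemma 2.** Suppose that all zeros of the cell are within $\delta=r_{i+n+3}$ of a point $\xi\in[a,b]$. Then steps $0,\dots,n$ are accepted, and $|c_j-\xi|\le s_j/4$ for $j\le n$.

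**Proof.** We have $\delta\le Rs_n$. If the asserted bound holds up to index $j$, then
$$\tfrac34s_h\le t_h-\xi\le\tfrac54s_h,\qquad (s_h/2)^\mu\le|P_c(t_h)|\le(3s_h/2)^\mu\qquad(h\le j).$$
Together with (6), this gives (5) up to step $j$. It therefore suffices to prove the bound. For $j\le2$ it follows from $|c-\xi|\le2r_{i+3}\le2R^2s_2$. Assume it up to an index $j$ with $2\le j<n$.

(1) We first continue $\psi$ analytically. Let $H$ be the holomorphic function on $\Delta$ that equals $|G|^{-1/\mu}$ on the real diameter. With principal branches, put
$$\Lambda(z)=\prod_{P_c(\zeta)=0}\Big(1-\frac{\zeta-\xi}{z-\xi}\Big)^{-1/\mu}.$$
This function is holomorphic for $|z-\xi|>\delta$. It satisfies $\Lambda(\infty)=1$, and $|\Lambda|\le2$ for $|z-\xi|\ge2\delta$. For real $z>\xi+\delta$ in $\Delta$ we have $\psi(z)=H(z)\Lambda(z)/(z-\xi)$. Thus (2) applies in the region between the circles $|z-\xi|=2\delta$ and $|z-c|=R/2$.

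(2) Let $w(z)=\prod_{h\le j}(z-t_h)^m$ and $A=H/w$. On the inner circle, (6) and Cauchy's estimate give
$$|A(z)/A(\xi)-1|\le C\delta\Big(\frac1R+\sum_{h\le j}\frac1{s_h}\Big)\le CR.$$
On the outer circle $|z-t_h|\ge R/4$. Since $m\sum_{h\le j}p^h=p^{j+1}-1$, we obtain there
$$|A(z)/A(\xi)|\le\Gamma\prod_{h\le j}(5s_h/R)^m=\Gamma\,(5R)^{m(j+1)}R^{-3}s_{j+1}\le125\,\Gamma s_{j+1}.$$
The last inequality uses $m(j+1)\ge3$ and $5R\le1$.

(3) The integral of $\Lambda(z)/(z-\xi)$ over the inner circle is $2\pi\mathrm i$. Therefore (2) yields
$$\frac{\psi[\,\cdot\,]}{A(\xi)}=-1+O(R),\qquad \frac{((z-\xi)\psi)[\,\cdot\,]}{A(\xi)}=O(Rs_{j+1}+\delta)=O(Rs_{j+1}).$$
In particular $d_N=\psi[\,\cdot\,]\ne0$. By the product rule for divided differences,
$$((z-\xi)\psi)[\,\cdot\,]=(t_j-\xi)d_N+d_{N-1}.$$
Hence $|t_j+d_{N-1}/d_N-\xi|\le CRs_{j+1}\le s_{j+1}/4$. Projection onto $[a,b]$ does not increase the distance to $\xi$. ∎

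**Lemma 3.** If steps $0,\dots,n$ are accepted and $n\ge k-1$, then all zeros of the cell are within $r_{i+n-k+1}/2$ of $c_n$.

**Proof.** By (5), $|c_h-c_j|\le s_j/(2-2R)$ for $j<h\le n$. Thus all nodes lie in $\Delta$, and $|t_j-t_h|\ge s_j/4$ for all $h\ne j$. By (5), (6) and $|P_c(t_0)|\le(2s_0)^\mu$, we have $|P_c(t_j)|\le Cs_j^\mu$.

Let $J$ consist of the last $\mu$ indices. Lagrange interpolation gives
$$\frac{P_c(z)}{\prod_{j\in J}(z-t_j)}=1+\sum_{j\in J}\frac{W_j}{z-t_j},\qquad W_j=\frac{P_c(t_j)}{\prod_{h\in J\setminus\{j\}}(t_j-t_h)}=O(s_j).$$
So every zero of $P_c$ is within $\mu|W_j|$ of some $t_j$ with $j\in J$. Its distance from $c_n$ is then at most $Cs_{n-k+1}=CR^2r_{i+n-k+1}$. ∎

### 2.3 The idea and the algorithm for several clusters

A *cover of level $l$* is a set $X\subset[a,b]$ of at most $k$ points such that every root is within $r_l$ of $X$ and every point of $X$ is within $r_l/2$ of a zero.

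The polynomials interpolating $f$ at Chebyshev points converge geometrically on a fixed complex neighbourhood of $[a,b]$, uniformly for $f\in\mathcal F$ [8]. So $O(1)$ evaluations give a polynomial $Q$ satisfying (3), with $\tau=r_{l_0+1}$ and $V$ the closed $\tau$-neighbourhood of $[a,b]$. By Lemma 1, projecting the zeros of $Q$ in $V$ onto $[a,b]$ gives a cover of level $l_0$.

Cells are found by the following *sampling step*. Its input is a level $l$ and a set $X\subset[a,b]$ of at most $k$ points. Put
$$\rho=r_l,\qquad\tau=r_{l+8},\qquad K=kp^8+1.$$
Take $K$ real nodes within $\rho$ of each point of $X$, all distinct, and let $Q$ interpolate $f$ at all of them. Let $S$ be the list of zeros of $Q$ within $2\rho$ of $X$. Let $Y$ consist of the projections onto $[a,b]$ of those $z\in S$ with
$$\operatorname{dist}(z,[a,b])<\tau,\qquad \operatorname{dist}(z,X)<\rho+\tau.$$
The step is *clear* if no distance $|y-z|$ with $y\in Y$ and $z\in S$ lies in $[r_{l+6},r_{l+1}]$.

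**Lemma 4.** The sampling step has the following properties.

(1) The set $Y$ has at most $k$ points, each within $2\tau$ of a zero. Every root within $\rho$ of $X$ is within $2\tau$ of $Y$.

(2) If the step is clear, then each $y\in Y$ is the centre of a cell of level $l+2$. Its $\mu$ is the number of elements of $S$ within $r_{l+6}$ of $y$.

(3) If the step is not clear, then two zeros have their distance in $[r_{l+7},r_l]$.

**Proof.** Apply (2) on the $\sigma/2$-neighbourhood of $[a,b]$. There are at most $kK$ nodes, so $|f-Q|\le C\rho^K=C\rho\,\tau^k$ within $3\rho$ of $X$. Thus Lemma 1 applies, and every zero within $2\rho-\tau$ of $X$ has a partner in $S$. This proves (1).

Suppose that the step is clear. A zero within $r_{l+2}$ of $y$ has a partner in $S$ at distance less than $r_{l+1}$ from $y$, hence less than $r_{l+6}$. So this zero is within $r_{l+6}+\tau\le r_{l+5}/2$ of $y$. Conversely, each element of $S$ within $r_{l+6}$ of $y$ has its partner in the disc, and there is at least one such element. This proves (2).

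For (3), take $y$ and $z$ with $|y-z|\in[r_{l+6},r_{l+1}]$. The distance between the partner of $z$ and a zero within $2\tau$ of $y$ differs from $|y-z|$ by at most $3\tau$. ∎

**Algorithm 1.** The progressive method for all roots of $f$ in $[a,b]$.

**Input:** Evaluations of $f\in\mathcal F$, the parameters of the class, and $\varepsilon$.

**Output:** An $\varepsilon$-answer.

(1) **Begin:** Compute a cover $X$ of level $l=l_0$.

(2) If $l\ge L$ or $X$ is empty, go to Step (6). Otherwise perform the sampling step.

(3) If $Y$ is empty or the sampling step is not clear, set $X=Y$, increase $l$ by 7, and go to Step (2).

(4) Set $i=l+2$. Choose a maximal subset of $Y$ with mutual distances greater than $r_i/2$. Run steps $n=0,1,\dots$ of §2.2 in parallel on the cells with these centres. Stop when some cell rejects a step, or when all cells have accepted a step with $i+n-k+1\ge L$.

(5) Let $n$ be the last step accepted by all cells. If $n-k+1>3$, let $X$ consist of the points $c_n$ and set $l=i+n-k+1$. Otherwise let $X$ consist of the centres and set $l=i+3$. Go to Step (2).

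(6) **End:** Output $X$.

Step 0 is always accepted, by Lemma 2 with $\xi=c$, so $n$ exists in Step (5).

### 2.4 Discussions on the convergence order

A *round* is one pass from a sampling step back to Step (2).

**Lemma 5.** Let a round lead from $(X,l)$ to $(X',l')$.

(1) We have $l<l'\le L+6$. The set $X'$ has at most $k$ points, each within $r_{l'}/2$ of a zero. Every root within $r_l$ of $X$ is within $r_{l'}$ of $X'$.

(2) A round without cells costs $O(1)$ evaluations. A round with $h$ cells costs at most $h(l'-i)+C$, and $\kappa_j\ge h$ for $i<j\le l'$.

(3) There are at most $k^2(k+12)+1$ rounds.

These statements remain true if points of $Y$ or cells are discarded, except that the roots belonging to them need no longer be followed.

**Proof.** (1) The bounds on $l'$ follow from the stopping rules. For Step (3) of the algorithm, the rest is Lemma 4(1). In Step (4), each root within $r_l$ of $X$ is within $r_i/2+2\tau<r_i$ of a chosen centre, so it belongs to a cell. Now use Lemma 3 or the definition of a cell.

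(2) Sampling costs at most $kK$. Each cell costs at most $n+2\le l'-i+k+1$. For $i<j\le l'$, the $h$ points of $X'$ belong to the set that defines $\kappa_j$, and each is within $s_0$ of its centre. Between any two of them lies a point at distance $r_i/4$ from a centre. That point is farther than $r_{i+1}$ from all zeros, so the two lie in different components.

(3) Call the distances between two zeros, and the distances from a zero to $[a,b]$, *critical numbers*. There are at most $k^2$ of them. We claim that every round except the last has a critical number in
$$[r_{l'+k+4},\,r_{l'-7}]. \tag{7}$$
If the sampling step is not clear, this is Lemma 4(3).

Otherwise some cell rejects step $n+1$. Take a zero $\zeta$ of this cell and its projection $\xi$ onto $[a,b]$. By Lemma 2, some zero $\zeta'$ of the cell satisfies
$$|\zeta'-\xi|>r_{i+n+4}\ge r_{l'+k+3}.$$
So one of the critical numbers $|\zeta-\xi|$ and $|\zeta-\zeta'|$ exceeds $r_{l'+k+3}/2$. Both are at most $r_{l'}$, because all zeros of the cell are within $r_{l'}/2$ of one point of $[a,b]$. This proves the claim.

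The levels $l'$ increase strictly, and a fixed number lies in at most $k+12$ of the intervals (7). This gives the bound on the number of rounds. None of these arguments is affected by discarding points or cells. ∎

**Theorem 1.** For every $f\in\mathcal F$ and $0<\varepsilon<1/2$, Algorithm 1 returns an $\varepsilon$-answer after at most $T_f(\varepsilon)+C$ evaluations.

**Proof.** By Lemma 5(1), $X$ is always a cover of level $l$, so the output is an $\varepsilon$-answer. The ranges $i<j\le l'$ of different rounds are disjoint and end by level $L+6$. Sum Lemma 5(2) over the boundedly many rounds. ∎

**Theorem 2.** Let $f\in\mathcal F$ satisfy $f(a)f(b)<0$. Then $L+C$ evaluations suffice to find $[\alpha,\beta]\subset[a,b]$ with $\beta-\alpha\le\varepsilon$ and $f(\alpha)f(\beta)\le0$.

**Proof.** Run Algorithm 1 with $L+1$ in place of $L$. Maintain an interval $[\alpha,\beta]$, initially $[a,b]$, on which $f$ changes sign and whose roots are all within $r_l$ of $X$.

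After each sampling step, evaluate $f$ at those points $y\pm2\tau$, $y\in Y$, that lie in $[\alpha,\beta]$. If a value is zero, return that point. Otherwise these points divide $[\alpha,\beta]$ into pieces, and we keep a piece with a sign change. It contains a root, which is within $2\tau$ of some $y\in Y$. Hence the piece lies in $[y-2\tau,y+2\tau]$. Replace $Y$ by $\{y\}$ and continue the round.

The invariant is preserved, and each round has at most one cell. By Lemma 5 the total cost is at most $L+C$. At the end, divide the interval in the same way at the points $x\pm r_l$, $x\in X$. The resulting piece has length at most $2r_{L+1}\le\varepsilon$. ∎

**Corollary 1.** Suppose that $f\in\mathcal F$ has a root, and run Algorithm 1 with $L=\infty$. Its last round never ends and has one cell for each distinct root $t^\star$. In that cell, $\mu$ is the multiplicity of $t^\star$, and
$$|t_{n+1}-t^\star|\le C_f\,|t_n-t^\star|^{m+1}\qquad(n\ge0),$$
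where $C_f$ may depend on $f$.

**Proof.** There are finitely many rounds by Lemma 5(3), and $X$ is never empty. So in the last round all steps are accepted. By Lemma 3, the zeros of each cell coincide at a point $t^\star\in[a,b]$. Lemma 2 gives $\frac34s_n\le t_n-t^\star\le\frac54s_n$, and $s_{n+1}=R^{-2m}s_n^{m+1}$. ∎

**Remark 1.** For fixed $m$, step $n$ of §2.2 needs one $\mu$-th root and $O(n)$ arithmetic operations to extend the table of divided differences. Apart from the cost of the first cover, the constant in Theorem 1 is $O(k^5)$, with an implied constant depending only on $m$.

### 2.5 Illustration of the method

**Example 1.** Let $f_\delta(t)=e^t\,t^2(t-\delta)$ on $[-1,1]$, with $0\le\delta\le1/2$. All these functions lie in the class with $\sigma=1$, $k=3$ and $M=e^2$. For $m=1$, Theorem 2 encloses the sign change with $\log_2\log_2(1/\varepsilon)+C$ function values, where $C$ does not depend on $\delta$.

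Here $\kappa_j=1$ while $2r_j\ge\delta$, and $\kappa_j=2$ afterwards. So Theorem 1 locates all roots with at most $L+C$ values if $\delta\le\varepsilon$. If $\delta>\varepsilon$, it needs at most $2L-\log_2\log_2(1/\delta)+C$ values.

## §3 Optimality of the number of evaluations

### 3.1 Lower bounds for a given pattern of zeros

Fix $\gamma>0$. Let $f_0$ be a monic polynomial of degree between 1 and $k$ whose zeros $\zeta_\nu^0$ lie in $[a+\gamma,b-\gamma]$. Let $\mathcal F(f_0)$ consist of the $f\in\mathcal F$ with equally many zeros $\zeta_\nu$, all in $(a,b)$ and in the same order, such that
$$\tfrac12|\zeta^0_\nu-\zeta^0_{\nu'}|\le|\zeta_\nu-\zeta_{\nu'}|\le2|\zeta^0_\nu-\zeta^0_{\nu'}|.$$
These functions have the same multiplicities as $f_0$. For them, $\kappa_j-1$ is the number of gaps between consecutive zeros that exceed $2r_j$. Since $r_{j+1}\le r_j/2$, it follows that $|T_f-T_{f_0}|\le2k$.

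In this section the constants may also depend on $\gamma$, but not on $f_0$. Put $D=1+\operatorname{diam}\Omega$.

**Lemma 6.** Let a deterministic rule choose finitely many distinct real nodes $t_0,t_1,\dots$ in $\Omega$, each from the earlier answers. There is $f\in\mathcal F(f_0)$ such that, on $f$, for every zero $\zeta$ the numbers $b_n=\log_2(D/|t_n-\zeta|)\ge0$ satisfy
$$b_n\le m\sum_{j<n}b_j+C(n+1). \tag{8}$$

**Proof.** Start from $f_0$. Before answering at $t_n$, we move the zeros and repair the earlier data. Put
$$w_n(z)=\prod_{j<n}\Big(\frac{z-t_j}{D}\Big)^m,\qquad\lambda_n=\lambda4^{-n},\qquad R_n=\lambda_n|w_n(t_n)|,$$
where $\lambda>0$ is a small constant. Within distance 1 of $\Omega$ we have $|w_n|\le1$ and $|w_n'|\le mn$. Hence $|w_n|\ge|w_n(t_n)|/2$ on $I_n=[t_n-R_n,t_n+R_n]$. In particular, $I_n$ contains no earlier node.

(1) We move the zeros by the map
$$\phi_n(x)=x+\theta\max\{0,R_n-|x-t_n|\},\qquad0\le\theta\le\lambda_n.$$
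It is increasing, fixes all points outside $I_n$, and changes distances by factors between $1-\lambda_n$ and $1+\lambda_n$. As $\theta$ varies, $\phi_n^{-1}(t_n)=t_n-\theta R_n/(1+\theta)$ sweeps an interval of length at least $\lambda_nR_n/2$. Choose $\theta$ so that this point is at least $\lambda_nR_n/(4k)$ away from every current zero.

(2) For each zero $\zeta\in I_n$, with $\zeta'=\phi_n(\zeta)$, multiply the current function by
$$\frac{z-\zeta'}{z-\zeta}\,e^{q(z)},\qquad q(z)=\int_\zeta^{\zeta'}\frac{1-w_n(z)/w_n(x)}{z-x}\,dx.$$
Here $q$ is a real polynomial. Near an earlier node, the logarithm of this multiplier equals
$$-w_n(z)\int_\zeta^{\zeta'}\frac{dx}{w_n(x)(z-x)},$$
which vanishes there to order $m$. So all earlier answers are preserved. On $\Omega$ we have
$$|q|\le\frac{2mn\,|\zeta'-\zeta|}{|w_n(t_n)|}\le2mn\lambda_n^2.$$
Now answer at $t_n$ with the modified function.

(3) For small $\lambda$, the moduli of all the polynomials $q$ sum to at most $\log M$. Each zero moves by less than $\gamma$ in total, and the maps together change distances by a factor between $1/2$ and $2$. So the final function belongs to $\mathcal F(f_0)$.

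The later maps fix $t_n$. Hence each final zero satisfies $|\zeta-t_n|\ge\lambda_n^2|w_n(t_n)|/(8k)$, and therefore
$$|w_n(\zeta)|\le|w_n(t_n)|+mn|\zeta-t_n|\le(8k\lambda_n^{-2}+mn)\,|\zeta-t_n|.$$
Taking logarithms gives (8). ∎

Inequality (8) has two consequences. First, the sums $B_n=\sum_{j<n}b_j$ satisfy $B_{n+1}\le pB_n+C(n+1)$, so
$$B_n\le Cp^n. \tag{9}$$

Second, suppose that there are $N$ nodes and that some of them are marked. Let $n$ be the first index with $b_n\ge v$. If $h$ marked nodes precede it, and the unmarked $b_j$ with $j<n$ have sum at most $B$, then
$$v\le(mB+CN)\,p^{h}. \tag{10}$$
Indeed, let $a_1,\dots,a_h$ be the marked values and put $a_{h+1}=b_n$. By (8), $a_j\le mB+CN+m(a_1+\dots+a_{j-1})$. Induction gives $a_j\le(mB+CN)p^{j-1}$.

**Theorem 3.** Let $f_0$ be as above, and let $0<\varepsilon<1/2$.

(1) A deterministic method that returns a point of $[a,b]$ within $\varepsilon$ of some zero, for every $f\in\mathcal F(f_0)$, uses at least $L-C$ evaluations on some such $f$.

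(2) A deterministic method that returns an $\varepsilon$-answer for every $f\in\mathcal F(f_0)$ uses at least $T_{f_0}(\varepsilon)-C\log(L+2)$ evaluations on some such $f$.

**Proof.** Append the output points to the nodes, omit repetitions, and apply Lemma 6. If the method asks for more than $k(L+1)$ nodes, interrupt it; both claims then hold. Otherwise there are $N\le k(L+2)$ nodes, of which at most $k$ were appended.

(1) For some zero and some $n$ we have $b_n\ge\log_2(1/\varepsilon)>p^{L-1}$. Now (9) gives $N\ge L-C$.

(2) Every zero has a node within $\varepsilon$. At level $j$, the gaps larger than $2r_j$ divide the zeros of $f$ into $\kappa_j$ groups. The levels $0,\dots,L-1$ split into at most $k$ runs $[i_1,i_2]$ on which the groups do not change. For each run and each of its groups, choose a zero $\zeta$ of the group and mark the nodes with
$$3k\,r_{i_2}<|t-\zeta|<r_{i_1}.$$

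No node is marked twice. Within one run, different groups are more than $2r_{i_1}$ apart. Each group has diameter at most $2(k-1)r_{i_2}$, so the distance from a marked node to the nearest zero lies in $(r_{i_2},r_{i_1})$. These intervals are disjoint for different runs.

For one choice of run and group, put $u=\log_2(D/r_{i_1})$ and $v=\log_2(D/(3kr_{i_2}))$. Some node has $b_n\ge v$, and the unmarked nodes before the first such node have $b_j\le u$. By (10) with $B=Nu$, this choice marks at least $i_2-i_1-C\log(L+2)$ nodes. The bound is trivial when $i_2-i_1$ is bounded, and otherwise $\log_p(v/u)\ge i_2-i_1-C$.

Summing over at most $k^2$ choices gives $N\ge T_f(\varepsilon)-C\log(L+2)$. Finally, $|T_f-T_{f_0}|\le2k$. ∎

Taking $f_0$ linear in part (1) shows that Theorem 2 is optimal up to its additive constant.

### 3.2 The exact worst-case cost

Nodes near one root also carry some information about the other roots. The next theorem measures this gain. It shows in particular that the logarithmic term in Theorem 3(2) cannot be removed.

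**Theorem 4.** The least number of evaluations with which a deterministic method can guarantee an $\varepsilon$-answer for every $f\in\mathcal F$ is
$$kL-(k-1)\log_pL+O(1).$$

**Proof.** By Theorem 1 we may assume that $L$ is large.

(1) *Lower bound.* Let $f_0$ have the zeros $a+\nu(b-a)/(k+1)$ for $\nu=1,\dots,k$. Construct $f$ and $N\le k(L+2)$ nodes as in the proof of Theorem 3. Put $n_0=\lceil\log_pL\rceil$. For each zero $\zeta$, mark the nodes of index at least $n_0$ that lie within $(b-a)/(5k+5)$ of $\zeta$. These $k$ sets of nodes are disjoint.

By (9), the first $n_0$ nodes contribute $O(L)$ to $\sum b_j$. Each other unmarked node contributes $O(1)$. Apply (10) with $B=O(L)$ and $v=p^{L-1}$. It shows that each zero has at least $L-\log_pL-C$ marked nodes. Hence
$$N\ge n_0+k(L-\log_pL-C),$$
and at most $k$ of the nodes were appended.

(2) *Upper bound, first stage.* Run Algorithm 1 to level $L+1$, keeping only one point of the first cover and one point of each set $Y$. If the first cover is empty, we are finished. Otherwise, by Lemma 5, at most $L+C$ evaluations give a point $x$, a level $l$, and a zero $\zeta$ within $r_l/2$ of $x$, with one of two outcomes:

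- $l\ge L+1$;
- the sampling step at $(\{x\},l)$ found $Y=\emptyset$, so no root is within $r_l$ of $x$.

In both cases the roots within $r_l$ of $x$ need no further work. If necessary, add nodes in $[a,b]$ until there are at least $L$ distinct nodes.

(3) *A better cover at no cost.* Choose any $Q\in\mathcal F$ with the same values as $f$ at the nodes. Then $f-Q$ is bounded on $\Omega$ and has at least $L$ zeros in the closed $\sigma/4$-neighbourhood $E$ of $[a,b]$. Map $\Omega$ conformally onto the unit disc and divide by the Blaschke product of these zeros. The maximum principle gives $|f-Q|\le C\eta^L$ on $E$, for a constant $\eta<1$. Thus (3) holds with $\tau=r_{l_1+1}$, for a level $l_1=\log_pL-O(1)$. As in §2.3, the zeros of $Q$ give a cover of level $l_1$.

(4) *Upper bound, second stage.* Run Algorithm 1 from this cover to level $L+1$, with one change. Whenever $k$ cells of a level $i$ appear, each contains exactly one zero, and $\zeta$ is one of these zeros. So some centre $c$ satisfies $|c-x|\le r_l/2+r_{i+3}$, and we discard one such cell.

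The discarded zero is within $r_l$ of $x$. If $4r_{i+3}\le r_l$, this follows from the triangle inequality. Otherwise $|\zeta-c|<5r_{i+3}<r_i$, so the discarded zero is $\zeta$ itself.

Every round now has at most $k-1$ cells. By Lemma 5, this stage costs at most $(k-1)(L-l_1)+C$. Add $x$ to the final set if $l\ge L+1$. Then keep a maximal subset with mutual distances greater than $r_{L+1}$. Its points lie within $r_{L+1}/2$ of different zeros, so there are at most $k$ of them. Every root is within $2r_{L+1}\le\varepsilon$ of this subset. The total cost is at most $L+(k-1)(L-\log_pL)+C$. ∎

## §4 Qualitative comparisons among different methods

Table 1 compares derivative-free methods by their asymptotic efficiency index (AEI), which is the order per function value at one root.

**Table 1.** Derivative-free methods at one root.

| Method | Root | AEI | Cost bound uniform as roots merge |
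|---|---|---|---|
| Larkin [11], Cassel [4] | simple | tends to 2 with the memory | not given |
| RBM [14] | unique and simple, $f$ a polynomial | 2 | not given |
| King [10] | unknown multiplicity | $1.618^{1/2}\approx1.272$ | not given |
| This paper, $m=1$ | any, $f\in\mathcal F$ | 2 | $L+O(1)$ for a sign change |

At one fixed multiple root, index 2 is to be expected once the multiplicity has been identified, since $f^{1/\mu}$ then has a simple root. The difficulty in the last column is that the apparent multiplicity changes with the scale. Lemmas 2, 3 and 5 show that all these changes together cost only a bounded number of evaluations.

## §5 Discussions and conclusions

For analytic functions with known bounds, the orders 2 and 3 of [14] extend to roots of any multiplicity, and the corresponding evaluation counts hold uniformly over clusters. The deterministic worst-case costs of enclosing one sign change and of locating all roots are determined up to additive constants. For a prescribed pattern of real zeros in the interior of the interval, the cost is determined up to $O(\log L)$.

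The results count exact evaluations. The constants have not been optimized, rounding errors are not analysed, and no numerical experiments are reported. Algorithm 1 needs the zeros of interpolating polynomials of bounded degree. The variant in Theorem 4 also chooses a function of the class that fits the data, and we make no claim about the arithmetic cost of that choice. It remains open to find the exact logarithmic correction for every pattern, and to obtain comparable uniform bounds for systems of equations.
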